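# A short proof of the sorting theorem for quasi-concave preference robust choice functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A robust choice function is the pointwise worst case among the choice functions that fit what is known about a decision maker. Wu, Haskell, Huang and Xu study prospects with finitely many scenarios and attributes. Their choice functions are monotone, quasi-concave, Lipschitz in the supremum norm, normalized at one prospect, and consistent with finitely many weak comparisons. Their main theorem says that a sorting algorithm finds the worst-case values at the $J$ prospects in the data, and so solves a non-convex disjunctive program, using $O(J^2)$ linear programs. We give a short proof of this theorem under the same hypotheses. It consists of one lemma, derived from the minimax theorem for matrix games, and one induction. It needs no representation theory for quasi-concave functions and no auxiliary algorithm. The same argument gives the acceptance sets and, for equally likely scenarios, the law invariant case.

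**Key words:** preference robust optimization, quasi-concave choice functions, sorting algorithm, minimax theorem

## 1 Introduction

A questionnaire reveals only part of the preferences of a decision maker (DM), so many choice functions remain plausible after it has been answered. Preference robust optimization (PRO) evaluates each prospect by the least favorable of them. The resulting function is called the robust choice function (RCF).

Wu et al. (2022) develop PRO for monotone, quasi-concave, Lipschitz choice functions on a finite-dimensional space of prospects. This class is not convex, and the natural formulation of the RCF is a disjunctive program. Their central result is that the program can nevertheless be solved by sorting the prospects in the data, one at a time, with linear programs (LPs). We call this the *sorting theorem*. We take it to comprise their Theorem 3.4 together with their Theorems 3.1 and 3.3, which identify the output with the RCF.

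In this paper we prove the sorting theorem by working with the RCF directly. The disjunctive programs enter only at the end.

### 1.1 Motivating example

**Example 1.1.** Let $\phi$ on $\mathbb R^2$ be monotone, quasi-concave and $1$-Lipschitz in the supremum norm, with $\phi(0,0)=0$. Suppose the DM weakly prefers $W=(-5,1)$ to $Y=(-1,-1)$. We look for the worst-case value at $X=(-3,-1)$.

The Lipschitz condition gives $\phi(Y)\ge-1$, and the comparison gives $\phi(W)\ge-1$. Lower both prospects by $2/3$ in each coordinate. The lowered prospects have value at least $-5/3$, and $X$ is their mixture with weights $2/3$ and $1/3$. Hence $\phi(X)\ge-5/3$. The admissible function $(x_1+2x_2)/3$ attains this bound.

The general proof has the same two halves. Shifting and mixing gives a lower bound, and one explicit admissible function gives the matching upper bound.

### 1.2 Contributions

Write $\psi$ for the RCF, $v_1\ge v_2\ge\cdots$ for the values produced by the algorithm, and $F_j(X)$ for the value of the LP built from the first $j$ sorted prospects. We prove

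$$
\min\{v_j,F_j\}\ \le\ \psi\ \le\ \max\{v_{j+1},F_j\}
$$

by induction on $j$. The left inequality comes from shifting and mixing. For the right one, we check that the minimum of $\psi$ and the right-hand side is still admissible. Since $\psi$ is the least admissible function, taking this minimum changes nothing.

The sorting theorem follows in a few lines. So do the polyhedral acceptance sets and the binary search of Wu et al. (2022), the latter for concave upper semi-continuous rewards on a compact convex set. With equally likely scenarios, the same induction covers law invariance.

The model, the algorithm and the results are due to Wu et al. Our contribution is the proof.

### 1.3 Literature review

#### 1.3.1 PRO models

Armbruster and Delage (2015) develop PRO for expected utility, and Delage and Li (2018) for convex risk measures. The assignment-problem reduction in Section 4 comes from the latter paper, in the multi-attribute form given by Wu et al. (2022).

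#### 1.3.2 Quasi-concave envelopes

The closest work is Wu et al. (2022). Their proof rests on the subgradient theory of Plastria (1985) and a representation theorem of Haskell et al. (2022). Wu et al. (2025) treat data in the form of lower bounds, start from the same representation theorem, and cite the sorting algorithm as known. Mukherjee et al. (2020) use monotone convex hulls of data points in quasi-convex regression.

The displayed inequality is essentially a restatement of the acceptance set theorem of Wu et al. (2022, Theorem 5.2). The duality computation in our Lemma 3.2(b), including its shifted prospects, appears in the proof of that theorem. There it is derived after the sorting theorem. We use it first, to bound every admissible function from below.

The arXiv record of Wu et al. (2022) also carries the later title *Efficiently computing the quasiconcave envelope with incomplete information*. We have not seen the text with that title. Our comparisons and theorem numbers refer to the version dated April 6, 2022.

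#### 1.3.3 Proof techniques

Settling values in monotone order is the pattern of Dijkstra (1959) and Knuth (1977). Extending finite data by a minimum of affine functions goes back to Afriat (1967). The kinked version of this construction, which we use for parts (ii) and (iii) of Theorem 3.1, is in Wu et al. (2022, Proposition 3.2 and Lemma B.5).

### 1.4 Organization

Section 2 sets up the model, and Section 3 states and proves the sorting theorem. These two sections contain the whole proof. Sections 4–6 treat law invariance, acceptance sets and optimization. Section 7 compares the two proofs and gives an extension, and Section 8 concludes. The proofs for Sections 4–7 are in the appendices.

## 2 Preference robust choice model

**Notation.** We write $[j]=\{1,\dots,j\}$ and $a^+=\max\{a,0\}$. The set of probability vectors in $\mathbb R^j$ is $\Delta_j$, the all-ones vector is $\mathbf 1$, and the unit coordinate vectors are $e_k$. Inequalities between vectors are componentwise, and $\mathrm{val}(\cdot)$ denotes an optimal value.

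### 2.1 Choice functions

A prospect with $T$ scenarios and $N$ attributes is a vector in $\mathbb R^d$, where $d=TN$. Fix $C>0$. Let $\mathcal Q$ be the set of functions $\phi:\mathbb R^d\to\mathbb R$ with the following properties.

- **[Mon]** $\phi(X)\le\phi(Y)$ whenever $X\le Y$.
- **[QCo]** Every upper level set $\{\phi\ge t\}$ is convex.
- **[Lip]** $\phi(X)\le\phi(Y)+C\|X-Y\|_\infty$ for all $X,Y$.

Upper semi-continuity is implied by [Lip]. The data are a prospect $W_0$ and a finite set $\mathcal E$ of ordered pairs of prospects. Let $\Theta$ consist of $W_0$ and the prospects occurring in $\mathcal E$, and put $J=|\Theta|$. The ambiguity set $\mathcal R$ consists of the functions $\phi\in\mathcal Q$ with two further properties.

- **[Nor]** $\phi(W_0)=0$.
- **[Eli]** $\phi(W)\ge\phi(Y)$ for all $(W,Y)\in\mathcal E$.

### 2.2 Robust choice functions

The RCF is $\psi(X):=\inf_{\phi\in\mathcal R}\phi(X)$. We also define the set of slopes

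$$
S:=\{s\in\mathbb R^d: s\ge0,\ \|s\|_1\le C\}=\operatorname{conv}\{0,Ce_1,\dots,Ce_d\}.
$$

**Proposition 2.1.** *(i) The class $\mathcal Q$ contains the affine functions with slope in $S$. It is closed under finite-valued pointwise infima, and under $\phi\mapsto\max\{m,\phi\}$ for constants $m\in[-\infty,\infty)$.*

*(ii) $\psi\in\mathcal R$ and $\psi\le0$.*

*Proof.* (i) The first claim follows from $\langle s,X\rangle\le\|s\|_1\|X\|_\infty$. Both operations preserve the inequalities in [Mon] and [Lip]. An upper level set of an infimum is an intersection of upper level sets. An upper level set of $\max\{m,\phi\}$ is either $\mathbb R^d$ or an upper level set of $\phi$.

(ii) The zero function is in $\mathcal R$, and each $\phi\in\mathcal R$ satisfies $\phi(X)\ge-C\|X-W_0\|_\infty$. So $\psi$ is finite and non-positive, and it lies in $\mathcal Q$ by (i). Properties [Nor] and [Eli] pass to the infimum. ∎

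Wu et al. take $W_0$ to be the most preferred prospect in $\Theta$. We do not need this convention. Imposing it would leave $\psi$ unchanged, since $\psi\le0=\psi(W_0)$.

## 3 Evaluating the robust choice function

### 3.1 The value and interpolation problems

The *value problem* $\mathcal P$ minimizes $\sum_{\theta\in\Theta}u_\theta$ over $u_\theta\in\mathbb R$ and $s_\theta\in S$, subject to

$$
u_\theta+\langle s_\theta,\theta'-\theta\rangle^+\ge u_{\theta'}\quad(\theta,\theta'\in\Theta),
\qquad u_W\ge u_Y\quad((W,Y)\in\mathcal E),
\qquad u_{W_0}=0. \tag{1}
$$

Given a prospect $X$ and a vector $u$, the *interpolation problem* $\mathcal P(X;u)$ minimizes $t$ over $t\in\mathbb R$ and $s\in S$, subject to

$$
t+\langle s,\theta-X\rangle^+\ge u_\theta\qquad(\theta\in\Theta). \tag{2}
$$

The *joint problem* $\mathcal P(X)$ minimizes $t$ over all these variables, subject to (1) and (2). These are Problems (5), (6) and (2) of Wu et al. (2022), respectively.

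### 3.2 The sorting algorithm

For a non-empty finite family $D=\{(\theta_i,v_i)\}_i$ of prospects with real values, define

$$
F_D(X):=\min\{t:\ s\in S,\ \ t+\langle s,\theta_i-X\rangle\ge v_i\ \text{ for all } i\}
=\min_{s\in S}\ \max_i\ \{v_i+\langle s,X-\theta_i\rangle\}. \tag{3}
$$

Evaluating $F_D$ at one prospect is an LP.

**Algorithm 1 (Sorting).** Set $\theta_1:=W_0$ and $v_1:=0$. Once $\theta_1,\dots,\theta_j$ have been chosen, call them *sorted* and put

$$
D_j:=\{(\theta_i,v_i)\}_{i\in[j]},\qquad F_j:=F_{D_j},\qquad U_j:=\Theta\setminus\{\theta_1,\dots,\theta_j\}.
$$

If $j=J$, set $v_{J+1}:=-\infty$ and stop. Otherwise compute, for each $\theta\in U_j$, the *predictor*

$$
\pi_j(\theta):=
\begin{cases}
v_j & \text{if }(\theta,\theta_i)\in\mathcal E\text{ for some }i\le j,\\
\min\{v_j,F_j(\theta)\} & \text{otherwise.}
\end{cases}
$$

Let $\theta_{j+1}$ be any maximizer of $\pi_j$ on $U_j$, set $v_{j+1}:=\pi_j(\theta_{j+1})$, and continue.

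Since $\pi_j\le v_j$, the values are non-increasing. The algorithm solves at most $\sum_j|U_j|=J(J-1)/2$ LPs.

This is Algorithm 1 of Wu et al. (2022). They add the constraint $t=v_i$ to the LP whenever $(\theta,\theta_i)\in\mathcal E$ with $i\le j$, and then take the minimum of $v_j$ and the LP value. When such a constraint is present, the LP value is at least $v_i\ge v_j$ (it is $+\infty$ if the LP is infeasible). Their predictor is then $v_j$, as above.

**Theorem 3.1 (Sorting theorem).** *In the model of Section 2, put $v^*:=(\psi(\theta))_{\theta\in\Theta}$. Every run of Algorithm 1 solves at most $J(J-1)/2$ LPs, and the following hold.*

*(i) For all $j\in[J]$ we have $v_j=\psi(\theta_j)$ and*

$$
\min\{v_j,F_j(X)\}\ \le\ \psi(X)\ \le\ \max\{v_{j+1},F_j(X)\}\qquad\text{for all }X\in\mathbb R^d. \tag{4}
$$

*(ii) The vector $v^*$ is the componentwise least feasible vector $u$ of $\mathcal P$. In particular, it is the unique optimal one.*

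*(iii) $\psi(X)=\mathrm{val}(\mathcal P(X;v^*))=\mathrm{val}(\mathcal P(X))$ for all $X\in\mathbb R^d$.*

### 3.3 A concave lower bound

The only outside result needed is the minimax theorem (von Neumann, 1928). It states that $\min_q\max_p p^\top Aq=\max_p\min_q p^\top Aq$ for every real matrix $A$, where $p$ and $q$ range over probability vectors.

**Lemma 3.2.** *Let $D=\{(\theta_i,v_i)\}_i$ be any non-empty finite family, and put $m=\min_i v_i$.*

*(a) $F_D\in\mathcal Q$, and $F_D(\theta_i)\ge v_i$ for all $i$.*

*(b) For $t\le m$, we have $F_D(X)\ge t$ if and only if some probability vector $p$ satisfies*

$$
X\ \ge\ \sum_i p_i\Big(\theta_i-\frac{v_i-t}{C}\,\mathbf 1\Big). \tag{5}
$$

*(c) If $\phi\in\mathcal Q$ and $\phi(\theta_i)\ge v_i$ for all $i$, then $\phi\ge\min\{m,F_D\}$.*

*Proof.* (a) By (3), $F_D$ is a minimum of affine functions of $X$ with slopes in $S$. At $X=\theta_i$, the $i$th term of the maximum is $v_i$.

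(b) Formula (3) is the value of a matrix game in which one player picks $i$ and the other picks one of $0,Ce_1,\dots,Ce_d$. By the minimax theorem, $F_D(X)\ge t$ if and only if some $p$ satisfies

$$
\sum_ip_i\big(v_i+\langle s,X-\theta_i\rangle\big)\ge t\qquad\text{for }s=0,Ce_1,\dots,Ce_d.
$$

The inequality for $s=0$ holds because $t\le m$. The inequality for $s=Ce_k$ is the $k$th coordinate of (5).

(c) Put $t=\min\{m,F_D(X)\}$ and take $p$ from (b). By [Lip], $\phi$ is at least $v_i-(v_i-t)=t$ at the $i$th shifted prospect in (5). By [QCo], it is at least $t$ at their mixture. By [Mon], $\phi(X)\ge t$. ∎

### 3.4 Proof of Theorem 3.1

**Part (i).** We use induction on the statement

$$
(\mathrm H_j)\qquad \psi(\theta_i)=v_i\ \text{ for } i\le j,\qquad\text{and}\qquad \psi\le v_j\ \text{ on } U_j.
$$

Proposition 2.1(ii) gives $(\mathrm H_1)$. Assume $(\mathrm H_j)$. We prove (4) for this $j$, and then $(\mathrm H_{j+1})$ if $j<J$.

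The left inequality in (4) is Lemma 3.2(c) applied to $\psi$. For the right one, consider

$$
\phi:=\min\big\{\psi,\ \max\{v_{j+1},F_j\}\big\}\in\mathcal Q .
$$

At the sorted prospects $F_j\ge\psi$ by Lemma 3.2(a), so $\phi=\psi$ there. In particular, $\phi$ satisfies [Nor]. For $\theta\in U_j$ we have

$$
\min\{\psi(\theta),F_j(\theta)\}\le\min\{v_j,F_j(\theta)\}\le\pi_j(\theta)\le v_{j+1}.
$$

Thus $\psi(\theta)$ or $F_j(\theta)$ is at most $v_{j+1}$. In either case,

$$
\phi(\theta)=\min\{\psi(\theta),v_{j+1}\}\qquad(\theta\in U_j). \tag{6}
$$

To check [Eli], let $(W,Y)\in\mathcal E$. If both prospects are in $U_j$, then (6) gives $\phi(W)\ge\phi(Y)$. Otherwise $\phi(W)=\psi(W)$. This is already known if $W$ is sorted. If only $Y$ is sorted, it follows from (6), because $v_{j+1}\ge\pi_j(W)=v_j\ge\psi(W)$. Therefore $\phi(W)=\psi(W)\ge\psi(Y)\ge\phi(Y)$.

So $\phi\in\mathcal R$, and hence $\psi\le\phi$. This proves the right inequality in (4). By (6), it also proves that $\psi\le v_{j+1}$ on $U_j$.

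Finally, $\pi_j\le\psi$ on $U_j$. In the first case of the predictor this holds because $\psi(\theta)\ge\psi(\theta_i)=v_i\ge v_j$. In the second case it is the left inequality in (4). If $j<J$, we conclude that

$$
v_{j+1}=\pi_j(\theta_{j+1})\le\psi(\theta_{j+1})\le v_{j+1},
$$

and $(\mathrm H_{j+1})$ follows.

**Parts (ii) and (iii).** *Feasibility.* Fix $X$ and put $t=\psi(X)$, $u=v^*$. The constraints in (2) with $v^*_\theta\le t$ hold for every $s\in S$. The remaining ones, if any, belong to $\theta_1,\dots,\theta_j$ for some $j$ with $v_j>t$. Then (4) forces $F_j(X)\le t$, so an optimal slope in (3) satisfies them. Thus (2) can be satisfied with $t=\psi(X)$ and $u=v^*$. Letting $X$ run over $\Theta$, and recalling that $\psi\in\mathcal R$, we see that (1) can be satisfied with $u=v^*$.

*Optimality.* Suppose $u$ and $(s_\theta)$ satisfy (1). The function

$$
\phi_1:=\min_{\theta\in\Theta}\{u_\theta+\langle s_\theta,\cdot-\theta\rangle^+\}
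$$

is in $\mathcal Q$ and equals $u$ on $\Theta$. So $\phi_1\in\mathcal R$ and $u\ge v^*$, which proves (ii).

Suppose next that $(t,s)$ satisfies (2) for some $u\ge v^*$. The function

$$
\phi_2:=\min\{\psi,\ t+\langle s,\cdot-X\rangle^+\}
$$

is in $\mathcal Q$ and equals $\psi$ on $\Theta$. So $\phi_2\in\mathcal R$ and $\psi(X)\le\phi_2(X)\le t$. This covers every feasible point of $\mathcal P(X;v^*)$ and, by (ii), every feasible point of $\mathcal P(X)$. Part (iii) follows. ∎

## 4 Law invariant case

**Assumption 4.1.** The $T$ scenarios are equally likely.

View prospects and slopes as $T\times N$ matrices, with row $X(a)$ for scenario $a$. Let $\Sigma$ be the group of $T\times T$ permutation matrices. Two prospects have the same distribution exactly when one is a row permutation of the other. Law invariance therefore takes the following form.

- **[Law]** $\phi(\sigma X)=\phi(X)$ for all $X$ and all $\sigma\in\Sigma$.

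Let $\mathcal R_L$ be the set of $\phi\in\mathcal R$ satisfying [Law], and let $\psi_L$ be its pointwise infimum. The law invariant versions of the three problems in Section 3.1 use

$$
\Theta_L:=\{\sigma\theta:\sigma\in\Sigma,\ \theta\in\Theta\},\qquad
\mathcal E_L:=\{(\sigma W,\sigma'Y):\sigma,\sigma'\in\Sigma,\ (W,Y)\in\mathcal E\},
$$

and require $u_{\sigma W_0}=0$ for every $\sigma$.

The law invariant algorithm is Algorithm 1, run on the original $\Theta$ and $\mathcal E$, with one change. We set $F_j:=F_{\Sigma D_j}$, where $\Sigma D_j:=\{(\sigma\theta_i,v_i)\}_{i\in[j],\,\sigma\in\Sigma}$.

**Theorem 4.2.** *Under Assumption 4.1, Theorem 3.1 holds for the law invariant algorithm and problems, with $\psi_L$ in place of $\psi$ and $v^*=(\psi_L(\theta))_{\theta\in\Theta_L}$. Moreover, $F_j(X)$ is the value of the following LP, whose size is polynomial in $j$, $T$ and $N$:*

$$
\begin{aligned}
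\min_{t,\ s\in S,\ y,\ w}\quad & t\\
\text{s.t.}\quad & t-\langle s,X\rangle+\sum_{a\in[T]}y_{ia}+\sum_{b\in[T]}w_{ib}\ge v_i && (i\in[j]),\\
& y_{ia}+w_{ib}\le\langle\theta_i(a),s(b)\rangle && (i\in[j],\ a,b\in[T]).
\end{aligned} \tag{7}
$$

This recovers Theorems 4.3, 4.5 and 4.7 of Wu et al. (2022).

## 5 Acceptance set representation

The acceptance set at level $t$ is the upper level set of the RCF. It is empty for $t>0$. Each $t\le0$ satisfies $v_{j+1}<t\le v_j$ for exactly one $j\in[J]$. Consider the linear systems

$$
X\ge\sum_{i\le j}p_i\Big(\theta_i-\frac{v_i}{C}\mathbf 1\Big)+\frac tC\mathbf 1,\qquad p\in\Delta_j, \tag{8}
$$

and

$$
X\ge\sum_{i\le j}\Big(\rho_i\theta_i-p_i\frac{v_i}{C}\mathbf 1\Big)+\frac tC\mathbf 1,\qquad p\in\Delta_j,\quad\rho_i\in\mathcal B(p_i). \tag{9}
$$

Here $\mathcal B(r)$ is the set of non-negative $T\times T$ matrices whose row and column sums all equal $r$.

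**Theorem 5.1.** *Let $v_{j+1}<t\le v_j$. Then $\psi(X)\ge t$ if and only if (8) has a solution. Under Assumption 4.1, and with the output of the law invariant algorithm, $\psi_L(X)\ge t$ if and only if (9) has a solution.*

These are Theorems 5.2 and 5.3 of Wu et al. (2022). The second is stated there with an extra variable $q$, which can always be given its largest allowed value $\sum_ip_i(v_i-t)/C$.

## 6 Preference robust optimization

**Assumption 6.1.** The decision set $Z\subset\mathbb R^M$ is non-empty, compact and convex. The components of $G:Z\to\mathbb R^d$ are concave and upper semi-continuous.

Wu et al. do not list semi-continuity among their assumptions. We include it because otherwise an optimal decision need not exist.

**Theorem 6.2.** *Suppose Assumption 6.1 holds and Algorithm 1 has been run. Then a maximizer of $\psi(G(z))$ over $Z$ can be found with at most $\lceil\log_2J\rceil$ convex feasibility problems and one convex program. For any $X$, the value $\psi(X)$ can be found with at most $\lceil\log_2J\rceil+1$ LPs. Under Assumption 4.1, the same holds for $\psi_L$ after the law invariant algorithm has been run.*

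These are the bounds in Theorems 3.6, 4.8, 6.2 and 6.3 of Wu et al. (2022).

## 7 Discussion

### 7.1 Relation to the original proof

The original proof passes from choice functions to a disjunctive program, then to an algorithm that solves smaller disjunctive programs, and then to LPs. Each passage needs its own justification. Both proofs use the closure properties in Proposition 2.1. The other steps compare as follows.

| Step in Wu et al. (2022) | In this paper |
|---|---|
| Upper subgradients and representation by kinked majorants (Lemmas B.1 and B.2) | Not used; the required slopes come from the LP (3) |
| Existence of optimal solutions by compactness (Lemmas B.3 and B.4) | Not used; the optimum is exhibited |
| An auxiliary disjunctive algorithm, its correctness, and its equivalence to the LP algorithm (Algorithm 4, Lemmas B.6–B.10) | Lemma 3.2 and one induction |
| Identification of the programs with the RCF (Proposition 3.2, Lemma B.5, Theorems 3.1 and 3.3) | The last three paragraphs of Section 3.4 |
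| Case analyses for levels (Propositions 3.5 and 5.1) | Immediate from (4) |

The saving comes from the function $\phi$ in Section 3.4. Once it is known to be admissible, the minimality of $\psi$ identifies the next value and bounds $\psi$ at every prospect.

### 7.2 Lower bounds in place of normalization

Problem (7) of Wu et al. (2025) replaces normalization by lower bounds. Let $\ell_\theta\in[-\infty,\infty)$ be given for $\theta\in\Theta$, not all equal to $-\infty$. Replace [Nor] by $\phi(\theta)\ge\ell_\theta$, and replace $u_{W_0}=0$ in (1) by $u_\theta\ge\ell_\theta$, for all $\theta\in\Theta$.

**Proposition 7.1.** *Theorem 3.1 holds in this setting if Algorithm 1 starts at a maximizer $\theta_1$ of $\ell$, with $v_1=\ell_{\theta_1}$, and uses the predictor $\max\{\ell_\theta,\pi_j(\theta)\}$.*

## 8 Conclusions

Between two consecutive sorted values, the RCF coincides with the concave function $F_j$. This fact can be proved directly, one level at a time, from the minimax theorem and the minimality of the RCF. The correctness of the sorting algorithm, the disjunctive formulations and the acceptance sets all follow from it.

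## A Proof of Theorem 4.2 (law invariant case)

Infima preserve [Law], so $\psi_L\in\mathcal R_L$ and $\psi_L\le0$, as in Proposition 2.1. The set $S$ and the family $\Sigma D_j$ are invariant under $\Sigma$, so $F_j$ satisfies [Law].

*Part (i).* Under $(\mathrm H_j)$ we have $\psi_L(\sigma\theta_i)=v_i$ for all $\sigma$ and all $i\le j$. Hence Lemma 3.2 applies to $\psi_L$ and the family $\Sigma D_j$. The function $\phi=\min\{\psi_L,\max\{v_{j+1},F_j\}\}$ satisfies [Law], so the induction in Section 3.4 applies word for word.

*Parts (ii) and (iii).* The feasibility argument is unchanged, because the constraints with $v^*_\theta>\psi_L(X)$, if any, are those of some family $\Sigma D_j$.

For optimality, form $\phi_1$ and $\phi_2$ as before, using $\Theta_L$ and $\psi_L$. Put $\bar\phi_k(X):=\min_{\sigma\in\Sigma}\phi_k(\sigma X)$. Both functions are in $\mathcal Q$ and satisfy [Law]. Since $\phi_1=u$ on $\Theta_L$, we have $\bar\phi_1(W_0)=0$ and

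$$
\bar\phi_1(W)=\min_\sigma u_{\sigma W}\ge u_Y\ge\bar\phi_1(Y)\qquad((W,Y)\in\mathcal E).
$$

Since $\phi_2=\psi_L$ on $\Theta_L$, the same is true of $\bar\phi_2$. So both functions lie in $\mathcal R_L$, and $\psi_L\le\bar\phi_k\le\phi_k$. This is the inequality used in Section 3.4.

*The LP.* Birkhoff's theorem (1946) states that $\mathcal B(1)$ is the convex hull of $\Sigma$. Together with LP duality, it gives

$$
\min_{\sigma\in\Sigma}\langle s,\sigma\theta_i\rangle
=\min_{\rho\in\mathcal B(1)}\sum_{a,b}\rho_{ba}\langle\theta_i(a),s(b)\rangle
=\max\Big\{\sum_ay_{a}+\sum_bw_{b}:\ y_a+w_b\le\langle\theta_i(a),s(b)\rangle\ \ \forall a,b\Big\}.
$$

The constraints in (3) for the family $\Sigma D_j$ are $t-\langle s,X\rangle+\min_\sigma\langle s,\sigma\theta_i\rangle\ge v_i$ for $i\in[j]$. Substituting the last expression gives (7). ∎

## B Proof of Theorem 5.1 (acceptance sets)

For $v_{j+1}<t\le v_j$, inequality (4) shows that the RCF is at least $t$ at $X$ if and only if $F_j(X)\ge t$. It remains to prove the following claim, which we also use in Appendix C.

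**Claim.** *For any $t\le v_j$, we have $F_j(X)\ge t$ if and only if (8) has a solution. In the law invariant case the same holds with (9).*

In the base case this is Lemma 3.2(b). In the law invariant case, that lemma gives (5) with weights $p_{i\sigma}$ on the prospects $\sigma\theta_i$. Setting $p_i=\sum_\sigma p_{i\sigma}$ and $\rho_i=\sum_\sigma p_{i\sigma}\sigma$ gives (9). Conversely, by Birkhoff's theorem every $\rho_i\in\mathcal B(p_i)$ arises from such weights. ∎

## C Proof of Theorem 6.2 (binary search)

Each $F_j$ is monotone and continuous, so $F_j\circ G$ is upper semi-continuous. Hence $M_j:=\max_{z\in Z}F_j(G(z))$ exists. The numbers $M_j$ are non-decreasing, because (3) gains constraints as $j$ grows.

The test $M_j\ge v_{j+1}$ is therefore monotone in $j$, and it holds at $j=J$. Bisection finds the least $j$ that passes it with at most $\lceil\log_2J\rceil$ tests, all at indices below $J$. By the claim in Appendix B, each test asks whether (8) is solvable with $t=v_{j+1}$ and $X=G(z)$ for some $z\in Z$. This is a convex feasibility problem.

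Fix this least $j$ and let $z\in Z$. By (4), $\psi(G(z))\le\max\{v_{j+1},M_j\}=M_j$. Also $\psi(G(z))\le v_j$. For $j=1$ this holds because $\psi\le0$. For $j>1$ it follows from (4) at index $j-1$, since $M_{j-1}<v_j$. Thus

$$
\min\{v_j,F_j(G(z))\}\ \le\ \psi(G(z))\ \le\ \min\{v_j,M_j\}.
$$

Any maximizer of the left-hand side attains the right-hand side, and so is optimal. By the claim, such a maximizer is found by maximizing $t$ subject to $t\le v_j$, $z\in Z$, and (8) with $X=G(z)$. This is one convex program.

To evaluate $\psi(X)$, take $Z$ to be a single point and $G\equiv X$. Each test is then one evaluation of (3), and the answer is $\min\{v_j,F_j(X)\}$. In the law invariant case, use (7) and (9) in place of (3) and (8). ∎

## D Proof of Proposition 7.1 (lower bounds)

The constant function $v_1$ is admissible, and every admissible function is at least $v_1-C\|\cdot-\theta_1\|_\infty$. As in Proposition 2.1, $\psi$ is therefore admissible, $\psi\le v_1$, and $\psi(\theta_1)=v_1$. This gives $(\mathrm H_1)$.

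Under $(\mathrm H_j)$ we have $\ell_\theta\le\psi(\theta)\le v_j$ on $U_j$. So the new predictor lies between $\pi_j(\theta)$ and $\psi(\theta)$, and $v_{j+1}\le v_j$. These are the only properties of the predictor used in the induction.

It remains to check that $\phi$ obeys the lower bounds. It equals $\psi$ at the sorted prospects. On $U_j$, equation (6) applies, and both $\psi(\theta)$ and $v_{j+1}$ are at least $\ell_\theta$. The proof of parts (ii) and (iii) is unchanged, since $\phi_1=u$ and $\phi_2=\psi$ on $\Theta$. ∎
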